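# A SHORT PROOF OF RATE-OPTIMAL ESTIMATION IN ADDITIVE MODELS WITH AN UNKNOWN LINK FUNCTION

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Horowitz and Mammen that penalized least squares estimates the components and the unknown link of a generalized additive model at the rate $n^{-k/(2k+1)}$. The main step is a deterministic inequality, obtained by integration by parts, that bounds the error in the components by the error in the regression function. No derivative has to be estimated. The rate for the regression function is also proved directly, and the range of penalty exponents for which the theorem holds is determined exactly.

**1. Introduction.** This paper is concerned with the model

$$
Y=F[m_1(X^1)+\cdots+m_d(X^d)]+U, \tag{1}
$$

in which the link $F$ and the components $m_j$ are unknown functions with $k\ge2$ derivatives. Write $S(x)=\sum_jm_j(x_j)$ for the index and $H=F(S)$ for the regression function. Horowitz and Mammen [8] showed that a penalized least squares estimator $\widehat H$ attains the $L_2$ rate $n^{-k/(2k+1)}$, which cannot be improved even when the link is known (Stone [11]). Their main result, Theorem 3.2 of [8], is that the estimators of $F$ and of each $m_j$ attain this rate too.

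Their passage from $H$ to its components takes eight steps. It bounds the $k$th derivatives of $\widehat H$ through a crossing-number inequality, interpolates to get rates for lower derivatives, and proves uniform consistency of derivatives on random slices of the cube. It then expands the ratios $\partial_j\widehat H/\partial_1\widehat H$, treats the first component separately and controls several random scale factors. We know of no other proof.

We replace that argument by one inequality. If $S$ and $V$ are additive functions with mean zero and norm one, and $S$ has at least two nonzero components, then every continuous $g$ satisfies

$$
\min_{\sigma=\pm1}\|V-\sigma S\|\le C(S)\,\|\nabla V\|\,\|S-g(V)\|. \tag{2}
$$

The proof exhibits test functions that are orthogonal to all functions of $V$ and applies the Cauchy–Schwarz inequality. The theorem follows by taking for $V$ the estimated index and for $g$ the function $F^{-1}\circ\widehat F$.

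Inequality (2) is a quantitative form of the usual identification argument: if $S$ is a function of $V$, their gradients are parallel. That argument underlies Horowitz [7] and Proposition 3.1 of [8], and it appears without ratios in Proposition 4 of Fronzi [5]. Moving a derivative onto a test function is familiar from average derivative estimation (Härdle and Stoker [6], Delyon and Portier [4]) and from the theory of weak Jacobians (Ball [1]). Partial integration is also used in [8], after the ratios have been linearized. Our contribution is to apply it to an exact bilinear identity, which has no denominators and no remainder terms.

For the rate of $\widehat H$ we keep the idea of [8] that composition preserves entropy bounds. Where [8] invokes general theorems of van de Geer [12], we give a short direct argument by the standard methods of chaining and peeling. See Kuchibhotla and Patra [10] for related uses of supremum norm entropy. Among later work on model (1), Baraud and Birgé [2] estimate $H$ adaptively, and Horowitz and Mammen [9] obtain pointwise results for another estimator under stronger smoothness conditions.

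We use the estimator and the assumptions of [8], with three clarifications. The true functions must have finite penalty, the penalty exponent must exceed $2/(2k+1)$, and the index is determined only up to sign. We show that the theorem is false if any of these is omitted.

Section 2 treats the regression function and Section 3 the components and the link. Section 4 covers network models, and Section 5 concludes. All proofs are in Section 6.

**2. Estimation of the regression function.** We observe $Y_i=H(X_i)+U_i$ for $i=1,\ldots,n$. Put
$$
\delta=n^{-k/(2k+1)},\qquad\text{so that}\qquad n\delta^2=\delta^{-1/k}=n^{1/(2k+1)}.
$$
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure on $[0,1]$ or $[0,1]^d$. We also write $\|g\|_n^2=n^{-1}\sum_ig(X_i)^2$ and $(U,g)_n=n^{-1}\sum_iU_ig(X_i)$.

Let $T_l^2(g)=\int g^{(l)}(z)^2\,dz$, where the integral is over $[0,1]$ for a component and over $\mathbb R$ for a link. For constants $\nu_2\ge\nu_1>0$, the penalty of [8] is

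$$
J(F,m_1,\ldots,m_d)=[\gamma^{k-1/2}T_k(F)]^{\nu_1}+[\gamma^{1/2}T_1(F)]^{\nu_2},
\qquad \gamma^2=\sum_{j=1}^d[T_1^2(m_j)+T_k^2(m_j)].
$$

It is infinite unless all these Sobolev seminorms exist and are finite. Neither $H$ nor $J$ changes under the substitutions

$$
m_j\mapsto\alpha^{-1}m_j-\beta_j,\qquad F\mapsto F[\alpha(\,\cdot+\beta_1+\cdots+\beta_d)],\qquad\alpha>0,\ \beta\in\mathbb R^d. \tag{3}
$$

The estimator $(\widehat F,\widehat m_1,\ldots,\widehat m_d)$ is any element of a given class $\mathcal M$ at which

$$
\frac1n\sum_{i=1}^n\Big\{Y_i-G\Big[\sum_j\mu_j(X_i^j)\Big]\Big\}^2+\lambda_n^2J(G,\mu_1,\ldots,\mu_d) \tag{4}
$$

is within $O_P(\delta^2)$ of its infimum over $(G,\mu_1,\ldots,\mu_d)\in\mathcal M$. Its index, regression function and penalty are denoted by $\widehat S$, $\widehat H$ and $\widehat J$. The assumptions are numbered as in [8].

(A1) The $X_i$ are fixed or random points of $[0,1]^d$. Given $\mathbf X=(X_1,\ldots,X_n)$, the $U_i$ are independent.

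(A2) The true $(F,m_1,\ldots,m_d)$ belongs to $\mathcal M$ and has finite penalty $J_0$.

(A3) $\mathcal M$ is closed under (3).

(A4) Almost surely, $E[U_i|\mathbf X]=0$ and $E[\exp(t_U|U_i|)|\mathbf X]\le c_U$ for all $i$, where $t_U,c_U>0$ are constants.

(A5) The possibly random $\lambda_n$ satisfies $\lambda_n/\delta=O_P(1)$ and $\delta/\lambda_n=O_P(1)$.

The requirement $T_1(F)<\infty$ contained in (A2) is tacit in [8]. Without it, $\mathcal M$ could consist of the truth and one wrong model of finite penalty, together with their images under (3), and the wrong model would always be chosen. If $\mathcal M$ does not restrict the link, the requirement is met by cutting $F$ off smoothly outside the range of $S$.

We shall assume

$$
k\ge2,\qquad \nu_2\ge\nu_1>\frac2{2k+1}. \tag{5}
$$

This restriction on the exponent is familiar from Chapter 10 of [12]. The results of [8] are stated for all $\nu_1>0$, but Proposition 3.3 below shows that they fail for every $\nu_1\le 2/(2k+1)$.

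THEOREM 2.1. *Under* (A1)–(A5) *and* (5), $\|\widehat H-H\|_n=O_P(\delta)$ *and* $\widehat J=O_P(1)$.

For random designs we add the following condition.

(A6) The $X_i$ are independent with common distribution $P$.

THEOREM 2.2. *Under* (A1)–(A6) *and* (5), $\|\widehat H-H\|_{L_2(P)}=O_P(\delta)$.

**3. Estimation of the additive components and the link function.** Call an additive function $V(x)=\sum_j\mu_j(x_j)$ *normalized* if $\int_0^1\mu_j=0$ for all $j$ and $\sum_j\|\mu_j\|^2=1$. Centered components are orthogonal on the cube, so in this case $\|V\|=1$. We write $\|\nabla V\|^2=\sum_j\|\mu_j'\|^2$. The remaining assumptions are these.

(A7) $P$ has a density on $[0,1]^d$ that is bounded away from zero and infinity.

(A8) $|F'|\ge\kappa>0$ on the range of $S$, and at least two components, say $m_1$ and $m_2$, are nonconstant.

(A9) $S$ and $\widehat S$ are normalized.

Here is the precise form of (2). It involves no probability and only one derivative.

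PROPOSITION 3.1. *Let $S=\sum_jm_j$ and $V=\sum_j\mu_j$ be normalized additive functions with continuously differentiable components, and suppose that $b=\min(\|m_1\|,\|m_2\|)>0$. There is a sign $\sigma\in\{-1,1\}$ such that, for every continuous $g:\mathbb R\to\mathbb R$,*
$$
\|V-\sigma S\|\le\frac{3\sqrt d}{b}\,\|\nabla V\|\,\|S-g(V)\|.
$$

The main theorem follows from this and Section 2.

THEOREM 3.2. *Under* (A1)–(A9) *and* (5), *there is a random sign $\sigma$ such that*

$$
\int_0^1[\sigma\widehat m_j(x_j)-m_j(x_j)]^2\,dx_j=O_P(n^{-2k/(2k+1)}),\qquad j=1,\ldots,d, \tag{6}
$$

*and*

$$
\int_{[0,1]^d}\{\widehat F[\sigma S(x)]-F[S(x)]\}^2\,dx=O_P(n^{-2k/(2k+1)}). \tag{7}
$$

*If the estimator is oriented like the truth, in the sense that $F'(0)\langle\widehat H,\widehat S\rangle\ge0$, one may take $\sigma=1$.*

Some convention on the sign is unavoidable. Replacing $\widehat m_j$ by $-\widehat m_j$ and $\widehat F(z)$ by $\widehat F(-z)$ preserves both the value of (4) and condition (A9). Our convention can always be met by this reflection. It holds automatically when $\widehat F$ is monotone in the same direction as $F$.

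The next result is not needed for Theorem 3.2. It shows that no valid case is lost through (5).

PROPOSITION 3.3. *Let $k\ge2$, $0<\nu_1\le2/(2k+1)$ and $\nu_2\ge\nu_1$. There is a model satisfying* (A1)–(A9) *in which $\widehat S=S$ and, for some $c>0$,*
$$
\|\widehat F(S)-F(S)\|\ge cn^{-1/3}
$$
*with probability tending to one along a subsequence. Hence the conclusions of Theorems 2.2 and 3.2 fail.*

**4. Estimation in nonparametric network models.** The network model of [8] is a fixed finite rooted tree with a univariate function at each node. A leaf applies its function, defined on $[0,1]$, to a coordinate of $x$, and coordinates may be repeated. Every other node applies its function, defined on $\mathbb R$, to the sum of the outputs of its children. The output of the root is $H(x)$.

The functions $m_l$ at the children of each node are scaled so that $\sum_l[T_1^2(m_l)+c_lT_k^2(m_l)]=1$. The root function $m$ carries the penalty $J=[T_1^2(m)+cT_k^2(m)]^{\nu_0}$. Here $c$ and the $c_l$ are positive constants. The estimator is defined as in (4).

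THEOREM 4.1. *Let $k\ge2$ and $2\nu_0>2/(2k+1)$. If* (A1), (A2), (A4) *and* (A5) *hold for the network model, so does the conclusion of Theorem 2.1. If* (A6) *also holds, so does the conclusion of Theorem 2.2.*

**5. Conclusions and extensions.** Estimation of the components in model (1) reduces to estimation of the regression function by a deterministic inequality. The proof of Theorem 3.2 uses only a bound on $\|\widehat H-H\|$ and the fact that $\widehat J=O_P(1)$. It therefore transfers any rate of convergence, for any estimator with stochastically bounded penalty. In particular, it supplies the corresponding step for the regression quantiles in Section 5 of [8]. We have not addressed the conjecture in [8] on rates for the inner functions of deeper networks.

**6. Proofs.** The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. We use three classical facts.

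(a) *Sobolev's inequality.* For $k\ge2$ and a function $g$ on $[0,1]$ or $\mathbb R$, $\sup|g'|\le C[T_1(g)+T_k(g)]$.

(b) *Entropy of Sobolev balls* (Birman and Solomjak [3]). On a fixed compact interval, the functions with $\|g\|_\infty$ and $\int(g^{(k)})^2$ bounded by a fixed constant can be covered by $\exp(C\eta^{-1/k})$ supremum norm balls of radius $\eta$, for $0<\eta\le1$.

(c) *Symmetrization* ([13], Lemma 2.3.6). For independent centered $U_i$, independent random signs $e_i$ and a finite set of vectors $a$, $E\max_a|\sum_ia_iU_i|\le2E\max_a|\sum_ia_ie_iU_i|$.

PROOF OF THEOREM 2.1.

STEP 1 (Entropy). Let $\mathcal H$ consist of the functions $G(\sum_j\mu_j)$ with $G(0)=0$, $\int\mu_j=0$, and $T_1,T_k\le1$ for $G$ and for each $\mu_j$. For such a function $|\mu_j|\le1$, and $|G|\le\sqrt d$ on $[-d,d]$. By (a), two members of $\mathcal H$ satisfy

$$
\Big\|G\Big(\sum\mu_j\Big)-\widetilde G\Big(\sum\widetilde\mu_j\Big)\Big\|_\infty\le\sup_{[-d,d]}|G-\widetilde G|+C\sum_j\|\mu_j-\widetilde\mu_j\|_\infty. \tag{8}
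$$

Put $B=1+4\sqrt d$ and
$$
\mathcal G=\{(a+h-\widetilde h)/B:\ h,\widetilde h\in\mathcal H,\ a\in\mathbb R,\ |a|\le1+2\sqrt d\}.
$$
The functions in $\mathcal G$ are bounded by one. By (b) and (8), for $0<\eta\le1$, every subset of $\mathcal G$ contains a supremum norm $\eta$-net $\mathcal N$ of itself with

$$
\log|\mathcal N|\le C\eta^{-1/k}. \tag{9}
$$

Let $\nu=\min(\nu_1,1)$ and $t\ge1$. A regression function with penalty at most $t^2$ is a constant plus an element of $t^{2/\nu}\mathcal H$. This is trivial if $\gamma=0$. Otherwise use (3) to center the components and make $\gamma=1$. The link then has $T_1,T_k\le t^{2/\nu}$.

Write $\Delta=\widehat H-H$, and let $\hat t$ be the smallest $t\in\{1,2,4,\ldots\}$ with
$$
t^2\ge1+J_0+\widehat J+\|\Delta\|_n^2/\delta^2.
$$
Then $\Delta=\hat t^{\,2/\nu}(a+h-\widetilde h)$ with $h,\widetilde h\in\mathcal H$ and a constant $a$. Since $\|\Delta\|_n\le\hat t\delta\le\hat t^{\,2/\nu}$, we have $|a|\le1+2\sqrt d$. Thus, with $R_t=Bt^{2/\nu}$,

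$$
\Delta\in R_{\hat t}\,\mathcal G,\qquad\|\Delta\|_n\le\hat t\delta. \tag{10}
$$

It suffices to prove $\hat t=O_P(1)$.

STEP 2 (Chaining). In this step expectations are conditional on $\mathbf X$. For $r>0$ put $\mathcal G(r)=\{g\in\mathcal G:\|g\|_n\le r\}$ and $\omega=n^{-1/2}r^{1-1/(2k)}$. We claim that

$$
E\sup_{g\in\mathcal G(r)}|(U,g)_n|\le C\min\{\omega+n^{-1},\ \omega\log(2n)\}. \tag{11}
$$

First consider $N$ functions with $\|g\|_n\le s$ and $\|g\|_\infty\le M$, and put $\ell=n^{-1}\log(2N)$. Then

$$
E\max|(U,g)_n|\le C\min\{s\sqrt\ell+M\ell,\ s\sqrt\ell\log(2n)\}. \tag{12}
$$

Indeed, (A4) gives $Ee^{\tau U_i}\le e^{C\tau^2}$ for $|\tau|\le c$. By Jensen's inequality, for $0<\tau\le c/M$,
$$
E\max|(U,g)_n|\le\frac1{n\tau}\log\sum_{g,\pm}Ee^{\pm n\tau(U,g)_n}\le\frac\ell\tau+C\tau s^2.
$$
Taking $\tau=\min(\sqrt\ell/s,c/M)$ gives the first bound. For the second, apply (c) and repeat the calculation conditionally on the $U_i$, using $Ee^{ye_i}\le e^{y^2/2}$ for all real $y$. The result is $Cs\sqrt\ell\,E\max_i|U_i|$, and $E\max_i|U_i|\le C\log(2n)$ by (A4).

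Now choose $2^{-l}$-nets in $\mathcal G(r)$ as in (9), using $\{0\}$ for $l=0$. If $g_l$ is a point nearest to $g$ in the $l$th net, then $g=\sum_{l\ge1}(g_l-g_{l-1})$. The $l$th increments satisfy (12) with $M=3\cdot2^{-l}$, $s=3\min(r,2^{-l})$ and $\ell\le C2^{l/k}/n$. Summing over $l$ gives (11), because
$$
\sum_{l\ge1}\min(r,2^{-l})2^{l/(2k)}\le Cr^{1-1/(2k)},\qquad\sum_{l\ge1}2^{-l}2^{l/k}<\infty.
$$

STEP 3 (Comparison with the truth). Let
$$
Z_t=\delta^{-2}\sup\{|(U,f)_n|:f\in R_t\mathcal G,\ \|f\|_n\le t\delta\}.
$$
Apply (11) with $r=t\delta/R_t$. Since $n^{-1/2}=\delta^{1+1/(2k)}$, we have $R_t\omega=C\delta^2t^\theta$, where
$$
\theta=1-\frac1{2k}+\frac1{k\nu}<2
$$
by (5). If $R_t\le n\delta^2$, use the first bound in (11), noting that $R_t/n\le\delta^2$. Otherwise $\log(2n)\le C\log(2t)$, and we use the second. In both cases $EZ_t\le Ct^\theta\log(2t)$. Fix $\theta'\in(\theta,2)$. The variable
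$$
W=\sum_{t\in\{1,2,4,\ldots\}}t^{-\theta'}Z_t
$$
has bounded expectation, so $W=O_P(1)$.

Comparing (4) at the estimator and at the truth gives
$$
\|\Delta\|_n^2+\lambda_n^2\widehat J\le2(U,\Delta)_n+\lambda_n^2J_0+O_P(\delta^2).
$$
By the definition of $\hat t$, (A5) and (10),
$$
\hat t^{\,2}\le4(1+J_0+\widehat J+\|\Delta\|_n^2/\delta^2)\le O_P(1)(1+Z_{\hat t})\le O_P(1)(1+W)\,\hat t^{\,\theta'}.
$$
Hence $\hat t=O_P(1)$. $\square$

PROOF OF THEOREM 2.2. Since $e^{-y}\le1-y/2$ on $[0,1]$, each $g\in\mathcal G$ satisfies
$$
E\exp\{n(\tfrac12\|g\|_{L_2(P)}^2-\|g\|_n^2)\}\le1.
$$
By (9), $\mathcal G$ contains a $\delta$-net with at most $\exp(Cn\delta^2)$ elements. Markov's inequality and a union bound show that, with probability at least $1-\exp(-n\delta^2)$, all its elements satisfy $\|g\|_{L_2(P)}^2\le2\|g\|_n^2+C\delta^2$. On this event
$$
\|g\|_{L_2(P)}\le\sqrt2\,\|g\|_n+C\delta\qquad\text{for all }g\in\mathcal G.
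$$
Take $g=\Delta/R_{\hat t}$, and use (10) and $\hat t=O_P(1)$. $\square$

PROOF OF PROPOSITION 3.1. Fix $j\ge2$ and continuous functions $u,v$ on $[0,1]$ with integral zero. Their primitives $\bar u(y)=\int_0^yu$ and $\bar v(y)=\int_0^yv$ vanish at both endpoints and satisfy $|\bar u|\le\|u\|$ and $|\bar v|\le\|v\|$. Define
$$
w(x)=u(x_1)\,\bar v(x_j)\mu_j'(x_j)-\bar u(x_1)\mu_1'(x_1)\,v(x_j).
$$
Then $\|w\|\le(\|\mu_1'\|+\|\mu_j'\|)\|u\|\|v\|\le\sqrt2\,\|\nabla V\|\|u\|\|v\|$.

Let $\Gamma$ be a primitive of $g$, so that $g(V)\mu_l'(x_l)=\partial_l\Gamma(V)$ for each $l$. Integrate the first term of $\langle g(V),w\rangle$ by parts in $x_j$ and the second in $x_1$. Both become $-\int\Gamma(V)u(x_1)v(x_j)\,dx$. Therefore
$$
\langle g(V),w\rangle=0.
$$
Because $\int u=\int v=0$, only $m_1$ contributes to the first term of $\langle S,w\rangle$, and only $m_j$ to the second. Also $\int\bar v\mu_j'=-\langle\mu_j,v\rangle$ and $\int\bar u\mu_1'=-\langle\mu_1,u\rangle$. This proves the identity

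$$
\langle\mu_1,u\rangle\langle m_j,v\rangle-\langle m_1,u\rangle\langle\mu_j,v\rangle=\langle S-g(V),w\rangle. \tag{13}
$$

The left side is unchanged if each $\mu_l$ is replaced by $\rho_l=\mu_l-am_l$, for any real $a$. Choose $a$ so that $\langle\rho_1,m_1\rangle=0$, and put $D=\sqrt2\,\|\nabla V\|\|S-g(V)\|$. By the Cauchy–Schwarz inequality,
$$
|\langle\rho_1,u\rangle\langle m_j,v\rangle-\langle m_1,u\rangle\langle\rho_j,v\rangle|\le D\|u\|\|v\|.
$$
The choice $(u,v)=(m_1,\rho_j)$ gives $\|m_1\|\|\rho_j\|\le D$ for every $j\ge2$. The choice $j=2$, $(u,v)=(\rho_1,m_2)$ gives $\|m_2\|\|\rho_1\|\le D$. Hence $\|V-aS\|\le\sqrt d\,D/b$.

Let $\sigma$ be the sign of $a$, with $\sigma=1$ if $a=0$. Since $\|V\|=\|S\|=1$, we have $|a-\sigma|=\big||a|-1\big|\le\|V-aS\|$. Thus $\|V-\sigma S\|\le2\sqrt d\,D/b$, which proves the claim because $2\sqrt2<3$. $\square$

PROOF OF THEOREM 3.2. Put $\varepsilon=\|\widehat H-H\|$. By Theorem 2.2 and (A7), $\varepsilon=O_P(\delta)$.

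We first bound $L=\sup|\widehat F'|$ and $\|\nabla\widehat S\|$. Let $\widehat\gamma$ be the value of $\gamma$ at the estimator. The components are centered, so $1=\|\widehat S\|\le\|\nabla\widehat S\|\le\widehat\gamma$. The function $G(z)=\widehat F(\widehat\gamma z)$ satisfies $T_k(G)^{\nu_1}+T_1(G)^{\nu_2}=\widehat J=O_P(1)$, so (a) gives $L\widehat\gamma=O_P(1)$. On the other hand,
$$
L=L\|\widehat S\|\ge\|\widehat H-\widehat F(0)\|\ge\min_{y\in\mathbb R}\|H-y\|-\varepsilon,
$$
and the minimum is positive because $H$ is not constant. It follows that $L=O_P(1)$ and $\|\nabla\widehat S\|\le\widehat\gamma=O_P(1)$.

By (A8), the restriction of $F$ to the interval $S([0,1]^d)$ has an inverse with Lipschitz constant $1/\kappa$. Extend this inverse continuously by constants to a function $\Psi$ on $\mathbb R$, and take $g=\Psi\circ\widehat F$. Then
$$
\|S-g(\widehat S)\|=\|\Psi(H)-\Psi(\widehat H)\|\le\varepsilon/\kappa.
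$$
Proposition 3.1 gives $\|\widehat S-\sigma S\|=O_P(\delta)$, which is (6) by orthogonality of the components. Claim (7) follows from
$$
\|\widehat F(\sigma S)-F(S)\|\le L\|\sigma S-\widehat S\|+\varepsilon.
$$

Finally, $\sigma\langle\widehat H,\widehat S\rangle$ converges in probability to $\langle H,S\rangle=\langle F(S)-F(0),S\rangle$. Zero lies in the range of $S$, so by (A8) this limit is nonzero and has the sign of $F'(0)$. Under the orientation convention, therefore, $\sigma=1$ with probability tending to one. $\square$

PROOF OF PROPOSITION 3.3. Let $d=2$, let $P$ be uniform, and let the errors be standard normal and independent of $\mathbf X$. Take $m_1(y)=m_2(y)=\sqrt6\,(y-1/2)$ and a smooth compactly supported $F$ equal to the identity on $[-3,3]$. The density of $S(X_i)$ is bounded away from zero on $[0,1]$.

Fix a smooth $K\ne0$ supported in $(0,1)$ with $|K|\le1$. For $N\in\{2,2^3,2^9,\ldots\}$, let $\Phi_N$ be the set of functions
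$$
\phi(z)=\frac{c_0}N\sum_{l=0}^{N-1}\pm K(Nz-l),
$$
where $c_0\in(0,1)$ is chosen below. Let $\mathcal M$ be the closure under (3) of the triples $(F+\phi,m_1,m_2)$ with $\phi\in\{0\}\cup\bigcup_N\Phi_N$. Under (A9), $\widehat S=S$ and $\widehat F=F+\widehat\phi$ for such a function $\widehat\phi$.

Take $n=N^3$. Given $\mathbf X$, the variables $\xi_l=\sum_iU_iK(NS(X_i)-l)$ are independent centered normals. By Chebyshev's inequality, each conditional variance is at least $cN^2$ except with probability $O(N^{-2})$. So for small $c_0$ we have $\sum_l|\xi_l|\ge c_0N^2$ with probability tending to one. On this event, the $\phi\in\Phi_N$ whose signs are those of the $\xi_l$ satisfies
$$
\|\phi(S)\|_n^2-2(U,\phi(S))_n\le-c_0^2N^{-2}.
$$
Moreover, $T_1(F+\phi)\le C$ and $T_k(F+\phi)\le CN^{k-1}$. Since $\nu_1\le2/(2k+1)$, its penalty satisfies $\delta^2J\le CN^{-2}$. Taking $\lambda_n=c_1\delta$ with $c_1$ small, we find that the infimum of (4) is at most $n^{-1}\sum_iU_i^2-c_0^2N^{-2}/2$.

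If $\phi=0$, or if $\phi\in\Phi_{N'}$ with $N'>N$, then $|\phi|\le1/n$. Uniformly over such $\phi$, (4) is at least $n^{-1}\sum_iU_i^2-O_P(1/n)$. Since $\delta^2+1/n=o(N^{-2})$, with probability tending to one $\widehat\phi\in\Phi_{N'}$ for some $N'\le N$. Then $\|\widehat\phi(S)\|\ge c/N'\ge cn^{-1/3}$. $\square$

PROOF OF THEOREM 4.1. Working upward from the leaves, subtract from each nonroot function its value at zero, and compensate by translating the argument of its parent. This changes neither the network nor any seminorm.

Let $\mathcal H$ be the class of networks in which every node function vanishes at zero and has $T_1,T_k\le C_0$, for a sufficiently large constant $C_0$. With $\nu=\min(2\nu_0,1)$, a network with penalty at most $t^2$, $t\ge1$, is a constant plus an element of $t^{2/\nu}\mathcal H$. By (a), the node functions of members of $\mathcal H$ have a common Lipschitz constant. By induction on the tree, their arguments and values stay in a fixed compact interval. Applying (8) at each node and then (b) shows that $\mathcal H$ satisfies the entropy bound (9).

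These are the only properties of $\mathcal H$ used in the proofs of Theorems 2.1 and 2.2. Those proofs therefore apply with $\sqrt d$ replaced by $\sup_{h\in\mathcal H}\|h\|_\infty$. $\square$

## REFERENCES

[1] BALL, J. M. (1977). Convexity conditions and existence theorems in nonlinear elasticity. *Arch. Rational Mech. Anal.* **63** 337–403.

[2] BARAUD, Y. and BIRGÉ, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* **50** 285–314.

[3] BIRMAN, M. Š. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

[4] DELYON, B. and PORTIER, F. (2013). On the acceleration of some empirical means with application to nonparametric regression. arXiv:1312.4497.

[5] FRONZI, M. (2026). Global identifiability of shallow Kolmogorov–Arnold networks. arXiv:2612.09318.

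[6] HÄRDLE, W. and STOKER, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.* **84** 986–995.

[7] HOROWITZ, J. L. (2001). Nonparametric estimation of a generalized additive model with an unknown link function. *Econometrica* **69** 499–513.

[8] HOROWITZ, J. L. and MAMMEN, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* **35** 2589–2619. arXiv:0803.2999.

[9] HOROWITZ, J. L. and MAMMEN, E. (2011). Oracle-efficient nonparametric estimation of an additive model with an unknown link function. *Econometric Theory* **27** 582–608.

[10] KUCHIBHOTLA, A. K. and PATRA, R. K. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.* **50** 277–302.

[11] STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

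[12] VAN DE GEER, S. (2000). *Empirical Processes in M-Estimation.* Cambridge Univ. Press.

[13] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
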